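# Safe Online Reinforcement Learning in the Linear Quadratic Regulator: A Short Proof of $\sqrt T$-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns on a running system must respect safety constraints before it knows what its actions do. Schiffer and Janson proved that, for a one-dimensional linear system with quadratic cost and sub-Gaussian noise, safety is compatible with $\tilde O(\sqrt T)$ regret against the best truncated linear controller. We give a short, self-contained proof of their theorem using a different algorithm. We treat the expected next state as the action, so that the transitions and the constraint are known and only the cost is unknown. Convexity shows that it is enough to plan once, from a rough estimate of the dynamics. A least-squares confidence set then lets the controller follow that plan safely. The argument treats all noise distributions together, and it bounds the regret against the best of all safe controllers.

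## 1 Introduction

### 1.1 Background and Motivation

An online learner improves by observing the results of its own actions. Under a safety constraint it can only try actions that it already knows to be harmless, and it must leave a margin for what it has not yet learned. A basic question is whether this caution worsens the rate of regret. The linear quadratic regulator (LQR) is a natural place to ask, because the rate without constraints is known to be $\sqrt T$.

Schiffer and Janson (2026) showed that in one dimension the rate is still $\sqrt T$, up to logarithms. Their paper runs to 88 pages and also draws on a companion paper (Schiffer and Janson, 2024). Our aim is a complete proof of a few pages.

### 1.2 Setting and Motivation

The state evolves as $x_{t+1}=a^*x_t+b^*u_t+w_t$, where $a^*$ and $b^*$ are unknown. The learner pays a quadratic cost and must keep $y_t=a^*x_t+b^*u_t$ inside a given interval at every step.

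The learner can afford about $\sqrt T$ steps of exploration, which determine the coefficients to within about $T^{-1/4}$. A loss of that size at every later step would add up to $T^{3/4}$. Such a loss could come from optimizing for the wrong coefficients, or from staying too far from the boundary. A proof has to rule out both.

### 1.3 Our Contribution

**Theorem 1 (Informal).** *Consider one-dimensional LQR with unknown coefficients, sub-Gaussian noise and a constraint on the expected state. With high probability, Algorithm 1 never violates the constraint, and its cost exceeds the least expected cost of a safe controller that knows the coefficients by $\tilde O(\sqrt T)$.*

Truncated linear controllers are safe, so this implies the main theorem of Schiffer and Janson (2026). We handle the two possible losses as follows.

1. **Planning error is quadratic.** With $y_t$ as the action, the feasible policies form a convex set that does not depend on the coefficients, and the cost is strongly convex. A coefficient error $\epsilon$ therefore costs $\tilde O(\epsilon^2)$ per step, whether or not the constraint binds.
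2. **The safety margins have a small sum.** The margin at time $t$ only needs to cover the uncertainty in the single number $a^*x_t+b^*u_t$. The next observation measures this very number, so the margins sum to $\tilde O(\sqrt T)$.

### 1.4 Related Work

For unconstrained LQR, $\tilde O(\sqrt T)$ regret goes back to Abbasi-Yadkori and Szepesvári (2011). Mania et al. (2019) showed that certainty equivalence loses only the square of the estimation error; see also Simchowitz and Foster (2020). Our Lemma 2 is a constrained counterpart. Its proof adapts the standard stability argument for strongly convex minimization over a fixed set (Bonnans and Shapiro, 2000).

Our other tools also have earlier sources. The variable $y_t$ is a post-decision state (Powell, 2007), and Lemma 1 uses the usual performance-difference identity (Kakade and Langford, 2002). The idea that a controller can track a target without identifying every parameter comes from self-tuning regulation (Åström and Wittenmark, 1973; Lai and Wei, 1986). Paying for safety with confidence widths is familiar from linear bandits (Amani et al., 2019; Pacchiano et al., 2021). Our warm-up uses the greedy design rule of Wynn (1970). The two least-squares lemmas in Appendix E are from Abbasi-Yadkori et al. (2011), and we include their short proofs.

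For constrained LQR with bounded noise, Dean et al. (2019) studied safe identification, and Li et al. (2021) obtained $\tilde O(T^{2/3})$ regret against linear controllers. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ regret in any dimension, and they also bound the price of safety by a sum of confidence widths. Their theorem concerns Gaussian noise, chance constraints and a linear baseline, so it does not cover the present problem. Saligrama (2026) shows that regret can be linear when the constraints prevent informative experiments.

The closest work is Schiffer and Janson (2026), which contains the only earlier proof of the theorem that we know. From it we take the problem, the assumptions and the idea of perturbing the initial controller for $\sqrt T$ steps. That proof first establishes two continuity properties of truncated linear controllers by coupling trajectories. It then separates two cases. When the noise is small, safety corrections are shown to be rare. When it is large, frequent visits to the boundary are shown to speed up estimation, using the companion paper. Our proof needs neither the continuity properties nor the case distinction, and it uses no result from either paper.

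## 2 Preliminaries

### 2.1 Dynamics and Cost

Fix a horizon $T$. Starting from $x_0=0$, the system follows
$$x_{t+1}=a^*x_t+b^*u_t+w_t,\qquad 0\le t<T,$$
with unknown $\theta^*=(a^*,b^*)$. The $w_t$ are independent draws from a known distribution $\mathcal D$ with mean $0$, variance $1$ and quantile function $F_{\mathcal D}^{-1}$. They are sub-Gaussian: $\mathbb E e^{\gamma w_t}\le e^{\alpha^2\gamma^2/2}$ for all real $\gamma$. Schiffer and Janson also assume a bounded density, which we do not need.

A controller $C$ chooses $u_t$ as a measurable function of $(x_0,u_0,\dots,x_t)$. For known $q,r>0$, its total cost is
$$\operatorname{Cost}(C)=qx_T^2+\sum_{t<T}\bigl(qx_t^2+ru_t^2\bigr).$$

### 2.2 Safety Constraints

Let $I=[D_{\mathrm L},D_{\mathrm U}]$ be a known interval, which may depend on $T$.

**Definition 1.** A run is *safe* if $y_t:=a^*x_t+b^*u_t$ lies in $I$ for every $t<T$.

**Assumption 1.** We have $D_{\mathrm L}<0<D_{\mathrm U}$ and $D_{\mathrm U}-D_{\mathrm L}\ge 1/\log T$. Moreover $I\subseteq[-\bar D,\bar D]$ for a constant $\bar D$.

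Under dynamics $\theta=(a,b)$, the control that moves the expected state from $x$ to $y$ is
$$U_\theta(x,y)=\frac{y-ax}{b}.$$

### 2.3 Baseline Class

Let $\Pi_I$ be the projection onto $I$. The *truncated linear controllers* for $\theta^*$ are
$$C_K(x)=U_{\theta^*}\bigl(x,\ \Pi_I((a^*-b^*K)x)\bigr),\qquad K\in\Bigl[\tfrac{a^*-1}{b^*},\tfrac{a^*}{b^*}\Bigr].$$
The regret studied by Schiffer and Janson is the random variable
$$\operatorname{Regret}(C)=\operatorname{Cost}(C)-\min_K\mathbb E\operatorname{Cost}(C_K).$$

Let $\mathrm{OPT}$ be the infimum of the expected cost over all controllers that are safe almost surely. These controllers may depend on $\theta^*$. Every $C_K$ is among them, so
$$\operatorname{Regret}(C)\le\operatorname{Cost}(C)-\mathrm{OPT}.\tag{1}$$

### 2.4 Initial Uncertainty

The learner starts with a range for the coefficients and one controller that is safe with a little slack. Put
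$$\mathcal W=\bigl[F_{\mathcal D}^{-1}(T^{-4}),\,F_{\mathcal D}^{-1}(1-T^{-4})\bigr],\qquad \mathcal X=I+\mathcal W.$$

**Assumption 2.** The parameter $\theta^*$ belongs to a known rectangle $\Theta=[\underline a,\bar a]\times[\underline b,\bar b]$ with $\underline a,\underline b>0$.

**Assumption 3.** A known controller $C^{\mathrm{init}}$ satisfies, for every $x\in\mathcal X$,
$$D_{\mathrm L}+\frac{b^*}{\log T}\le a^*x+b^*C^{\mathrm{init}}(x)\le D_{\mathrm U}-\frac{b^*}{\log T}.$$

### 2.5 Problem Statement

**Problem 1 (Safe LQR Learning).** Under Assumptions 1–3, and without knowing $\theta^*$, achieve small regret while being safe with probability $1-o(1/T)$.

We write $\ell=\log T$ and $T_0=\lceil\sqrt T\rceil$. All statements are for sufficiently large $T$. The threshold for $T$ and the constants in $O(\cdot)$ depend only on $q,r,\Theta,\mathcal D$ and $\bar D$. In particular, they are uniform in $\theta^*$ and $t$. The notation $\tilde O$ also hides powers of $\ell$.

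## 3 Theoretical Results

**Theorem 2.** *Let $C^{\mathrm{alg}}$ be Algorithm 1. Under Assumptions 1–3, with probability $1-O(T^{-3})$, its run is safe and*
$$\operatorname{Regret}(C^{\mathrm{alg}})\le\operatorname{Cost}(C^{\mathrm{alg}})-\mathrm{OPT}\le O\bigl(\sqrt T\log^6T\bigr).$$

Section 4 gives the algorithm and a sketch. The full proof is in Appendix D. The algorithm explores for $T_0$ steps, computes the optimal safe policy for the resulting estimate, and then tracks the expected states which that policy requests.

To describe the policy, we rewrite the cost in terms of expected next states. Let $c_\theta(x,y)=qx^2+rU_\theta(x,y)^2$. For $p=(p_0,\dots,p_{T-1})\in I^T$, define
$$x_0^p=0,\qquad x_{t+1}^p=p_t+w_t,\qquad S_\theta(p)=q(x_T^p)^2+\sum_{t<T}c_\theta(x_t^p,p_t).$$
A safe run has cost exactly $S_{\theta^*}(y_0,\dots,y_{T-1})$.

Let $\mathcal F_t=\sigma(w_0,\dots,w_{t-1})$. A *plan* is a random $p\in I^T$ such that each $p_t$ is $\mathcal F_t$-measurable. This definition does not involve $\theta$, and the midpoint of two plans is a plan.

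The dynamic program for minimizing $\mathbb E S_\theta(p)$ is $V_T^\theta(x)=qx^2$ and
$$Q_t^\theta(x,y)=c_\theta(x,y)+\mathbb E_wV_{t+1}^\theta(y+w),\qquad V_t^\theta(x)=\min_{y\in I}Q_t^\theta(x,y).\tag{2}$$
Here $\mathbb E_w$ integrates over a fresh $w\sim\mathcal D$ with everything else held fixed. Let $\pi_t^\theta(x)$ be the smallest minimizer in (2).

The analysis of the cost rests on two lemmas. The first says that no plan does much better than the optimal value, and that a plan close to $\pi^\theta$ nearly attains it.

**Lemma 1.** *Let $p$ be a plan.*

*(a) For deterministic $\theta\in\Theta$, we have $\mathbb E S_\theta(p)\ge V_0^\theta(0)$.*

*(b) If $\theta\in\Theta$ is $\mathcal F_{T_0}$-measurable, then with probability $1-O(T^{-3})$,*
$$-O(\ell\sqrt T)\le S_\theta(p)-V_0^\theta(0)\le O(\ell\sqrt T)+O(\sqrt\ell)\sum_{t<T}\bigl|p_t-\pi_t^\theta(x_t^p)\bigr|.$$

Appendix B proves Lemma 1. The second lemma transfers near-optimality from $\theta$ to $\theta^*$ at a quadratic price.

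**Lemma 2.** *Suppose $w_t\in\mathcal W$ for all $t<T$. Then for all $\theta\in\Theta$ and $p,p'\in I^T$,*
$$S_{\theta^*}(p)-S_{\theta^*}(p')\le 2\Bigl[S_\theta(p)-S_\theta\Bigl(\frac{p+p'}2\Bigr)\Bigr]+O\bigl(T\ell\,\|\theta-\theta^*\|_\infty^2\bigr).$$

Appendix C proves Lemma 2.

## 4 Proof Sketch of Theorem 2

The algorithm uses regularized least squares. With $z_t=(x_t,u_t)^\top$, set
$$\Lambda_t=\ell\,\mathrm{Id}+\sum_{s<t}z_sz_s^\top,\qquad \theta_t^{\mathrm{ls}}=\Lambda_t^{-1}\sum_{s<t}z_sx_{s+1},\qquad \|z\|_t=\sqrt{z^\top\Lambda_t^{-1}z},$$
$$\Gamma_t=\log\frac{\det\Lambda_t}{\det\Lambda_0},\qquad \beta_t=\alpha\sqrt{\Gamma_t+8\ell}+\sqrt{\ell(\bar a^2+\bar b^2)}.$$
The confidence set $\Theta_t$ consists of those $\theta\in\Theta$ for which
$$(\theta-\theta_t^{\mathrm{ls}})^\top\Lambda_t(\theta-\theta_t^{\mathrm{ls}})\le\beta_t^2.\tag{3}$$
If there are none, set $\Theta_t=\Theta$.

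> **Algorithm 1 (Plan once, then track).**
>
> 1. **Warm-up.** For $t<T_0$, play whichever of the two controls $u=C^{\mathrm{init}}(x_t)\pm1/\ell$ makes $\|(x_t,u)\|_t$ larger. Break ties toward $+$.
> 2. **Planning.** Let $\hat\theta$ be the lexicographically smallest point of $\Theta_{T_0}$, and solve (2) for $\hat\theta$.
> 3. **Tracking.** For $T_0\le t<T$, compute the target $g_t=\pi_t^{\hat\theta}(x_t)$ and play
> $$u_t=\begin{cases}\min_{\theta\in\Theta_t}U_\theta(x_t,g_t)&\text{if }g_t\ge(D_{\mathrm L}+D_{\mathrm U})/2,\\ \max_{\theta\in\Theta_t}U_\theta(x_t,g_t)&\text{otherwise.}\end{cases}$$

**Algorithm 1 intuition.** The control $U_{\theta^*}(x_t,g_t)$ would hit the target exactly. Taking the smallest or largest plausible control ensures that any miss is directed away from the nearer endpoint of $I$. After the warm-up, a miss is too small to reach the other endpoint. This gives safety.

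**Tracking error.** The miss at time $t$ is at most $2\beta_t\|z_t\|_t$. The same step multiplies $\det\Lambda_t$ by $1+\|z_t\|_t^2$. The determinant grows only polynomially, so the misses sum to $\tilde O(\sqrt T)$.

**Planning error.** Take the midpoint of the algorithm's plan and the optimal plan for $\theta^*$. By Lemma 1, this midpoint beats the algorithm by at most $\tilde O(\sqrt T)$ in the cost $S_{\hat\theta}$. Since $\|\hat\theta-\theta^*\|_\infty=\tilde O(T^{-1/4})$, Lemma 2 turns this into the regret bound.

## 5 Discussion

Enlarging the baseline shortens the proof. The set of all plans is convex, and its value function is a minimum over a fixed interval, which makes the continuity estimate (5) below immediate.

We prove the guarantee of Schiffer and Janson with a new algorithm, and make no claim about their algorithm. Ours solves a one-dimensional dynamic program exactly, whereas theirs optimizes exactly over truncated linear controllers. We have not studied discretization or optimized the power of $\log T$.

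Both lemmas use the fact that every $y\in I$ is reachable from every state under every $\theta$. This can fail with control constraints, or in higher dimensions with fewer inputs than states. Those settings need a further argument.

## A Notation

For vectors, $|\cdot|$ is the Euclidean norm, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. The variables $x_t,u_t,y_t,z_t$ without superscripts belong to Algorithm 1. They are $\mathcal F_t$-measurable because the algorithm is deterministic.

Let $E_1=\{w_t\in\mathcal W\text{ for all }t<T\}$. A union bound gives $\mathbb P(E_1)\ge1-2T^{-3}$. The sub-Gaussian tail bound gives $\mathcal W\subseteq[-3\alpha\sqrt\ell,3\alpha\sqrt\ell]$, so every point of $\mathcal X$ has size $O(\sqrt\ell)$. The noise takes both signs with positive probability, so $0\in\mathcal X$ for large $T$. Hence, on $E_1$, we have $x_t^p\in\mathcal X$ for all $t\le T$ and all $p\in I^T$.

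The recursion (2) is well defined. By backward induction and dominated convergence, $V_t^\theta(x)$ and $Q_t^\theta(x,y)$ are jointly continuous in their arguments, including $\theta$, and grow at most quadratically in $x$. Thus the minimum is attained. The smallest minimizer is lower semicontinuous in $(\theta,x)$, and hence measurable.

## B Proof of Lemma 1

We drop the superscript $\theta$. The function $c_\theta$ is a quadratic form whose coefficients are bounded on $\Theta$. Therefore, for all real $x,x'$ and all $y,y'\in I$,
$$|c_\theta(x,y)-c_\theta(x',y')|\le O(1+|x|+|x'|)\,\bigl(|x-x'|+|y-y'|\bigr).\tag{4}$$

In (2), neither the interval $I$ nor the term $\mathbb E_wV_{t+1}(y+w)$ depends on $x$. Consequently,
$$|V_t(x)-V_t(x')|\le\max_{y\in I}|c_\theta(x,y)-c_\theta(x',y)|\le O(1+|x|+|x'|)\,|x-x'|.\tag{5}$$
The final bound also holds for $V_T(x)=qx^2$. Apply it to $V_{t+1}$ at $y+w$ and $y'+w$, and average over $w$. Together with (4), this gives
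$$|Q_t(x,y)-Q_t(x,y')|\le O(1+|x|)\,|y-y'|\qquad(y,y'\in I).\tag{6}$$

Define
$$A_t=Q_t(x_t^p,p_t)-V_t(x_t^p)\ge0,\qquad \xi_t=V_{t+1}(p_t+w_t)-\mathbb E_wV_{t+1}(p_t+w).$$
By (2), we have $c_\theta(x_t^p,p_t)=V_t(x_t^p)-V_{t+1}(x_{t+1}^p)+A_t+\xi_t$. Summing over $t$ gives
$$S_\theta(p)-V_0(0)=\sum_{t<T}A_t+\sum_{t<T}\xi_t.\tag{7}$$
By (5), $|\xi_t|\le O(1)\,\mathbb E_w\bigl[(1+|w_t|+|w|)\,|w_t-w|\bigr]=O(1+w_t^2)$.

(a) If $\theta$ is deterministic, each $\xi_t$ has mean zero. Take expectations in (7).

(b) For $t\ge T_0$, both $\theta$ and $p_t$ are $\mathcal F_t$-measurable, so $\mathbb E[\xi_t\mid\mathcal F_t]=0$. The martingale bound of Lemma 3 (Appendix E) gives $|\sum_{T_0\le t<T}\xi_t|=O(\ell\sqrt T)$ with probability $1-O(T^{-3})$. On $E_1$, each of the first $T_0$ terms $\xi_t$ has size $O(\ell)$, so these also contribute $O(\ell\sqrt T)$.

Finally, on $E_1$, inequality (6) with $y'=\pi_t(x_t^p)$ gives
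$$0\le A_t\le O(\sqrt\ell)\,|p_t-\pi_t(x_t^p)|.$$
Substituting these bounds into (7) proves both inequalities. ∎

## C Proof of Lemma 2

Write $m=(p+p')/2$, $d_t=|p_t-p_t'|$ and $\epsilon=\|\theta-\theta^*\|_\infty$. With the noise fixed,
$$S_\theta(p)=q\sum_{t<T}(p_t+w_t)^2+r\sum_{t<T}U_\theta(x_t^p,p_t)^2.$$
The second sum is convex in $p$, since its terms are squares of affine functions. Applying the parallelogram identity to the first sum gives $2S_\theta(m)\le S_\theta(p)+S_\theta(p')-\frac q2\sum_td_t^2$. Equivalently,
$$S_\theta(p)-S_\theta(p')\le2\bigl[S_\theta(p)-S_\theta(m)\bigr]-\frac q2\sum_{t<T}d_t^2.\tag{8}$$

The coefficients of $c_\theta$ are Lipschitz in $\theta$ on $\Theta$, because $b\ge\underline b>0$. Hence $c_{\theta^*}-c_\theta$ is a quadratic form with coefficients $O(\epsilon)$, and it satisfies (4) with an extra factor $\epsilon$. All states of $p$ and $p'$ have size $O(\sqrt\ell)$, and $|x_{t+1}^p-x_{t+1}^{p'}|=d_t$. So, for a constant $L$,
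$$(S_{\theta^*}-S_\theta)(p)-(S_{\theta^*}-S_\theta)(p')\le L\epsilon\sqrt\ell\sum_{t<T}d_t.\tag{9}$$

Add (8) and (9), and use $L\epsilon\sqrt\ell\,d_t-\frac q2d_t^2\le L^2\epsilon^2\ell/(2q)$ for each $t$. ∎

## D Proof of Theorem 2

We need three facts about the algorithm, which are proved in Appendix D.1.

**Proposition 3.** *With probability $1-O(T^{-3})$, all of the following hold:*

*(i) $\|\hat\theta-\theta^*\|_\infty=O(\ell^{5/2}T^{-1/4})$;*

*(ii) $y_t\in I$ for all $t<T$;*

*(iii) $\sum_{t<T}|y_t-\pi_t^{\hat\theta}(x_t)|=O(\ell\sqrt T)$.*

Using the same noise sequence, define three plans:
$$p_t=\Pi_I(y_t),\qquad p_t^*=\pi_t^{\theta^*}(x_t^{p^*}),\qquad m=\frac{p+p^*}2.$$
The second is defined recursively. The projection makes $p$ a plan even on outcomes where the algorithm is unsafe.

Apply Lemma 1(b) to the pairs $(\hat\theta,p)$, $(\hat\theta,m)$ and $(\theta^*,p^*)$. Intersect the three resulting events with $E_1$ and the event of Proposition 3. The intersection has probability $1-O(T^{-3})$, and we work on it.

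By (ii), the run is safe. Thus $p_t=y_t$, $x_t^p=x_t$ and $\operatorname{Cost}(C^{\mathrm{alg}})=S_{\theta^*}(p)$. The upper bound for $(\hat\theta,p)$, the lower bound for $(\hat\theta,m)$ and (iii) give
$$S_{\hat\theta}(p)-S_{\hat\theta}(m)\le O(\ell^{3/2}\sqrt T).$$
Lemma 2 and (i) then give
$$S_{\theta^*}(p)-S_{\theta^*}(p^*)\le O(\ell^{3/2}\sqrt T)+O(T\ell\cdot\ell^5T^{-1/2})=O(\ell^6\sqrt T).$$
The upper bound for $(\theta^*,p^*)$ reads
$$S_{\theta^*}(p^*)\le V_0^{\theta^*}(0)+O(\ell\sqrt T).$$

The expected next states of any almost surely safe controller form a plan, up to a null set. So $V_0^{\theta^*}(0)\le\mathrm{OPT}$ by Lemma 1(a). Hence $\operatorname{Cost}(C^{\mathrm{alg}})\le\mathrm{OPT}+O(\ell^6\sqrt T)$, and (1) completes the proof. ∎

### D.1 Proof of Proposition 3

**Events.** Let $E_2$ be the event that $\theta^*$ satisfies (3) for all $t<T$. By Lemma 4 (Appendix E), $\mathbb P(E_2)\ge1-T^{-3}$. On $E_2$ we have $\theta^*\in\Theta_t$, and Cauchy–Schwarz gives
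$$|(\theta-\theta^*)\cdot z|\le2\beta_t\|z\|_t\qquad(\theta\in\Theta_t,\ z\in\mathbb R^2).\tag{10}$$

The noise is centered and not identically zero, so $\mu:=\mathbb E\max(w,0)=\mathbb E\max(-w,0)$ is positive. Let $E_3$ be the event that $\sum_{t<T_0}|x_t|\ge\mu T_0/2$. Let $\sigma_t\in\{\pm1\}$ be the sign of $y_t$, with $\sigma_t=1$ when $y_t=0$. Then
$$|x_{t+1}|=|y_t+w_t|\ge\max(\sigma_tw_t,0),$$
and the right side has conditional mean $\mu$ given $\mathcal F_t$. By Lemma 3, with probability $1-O(T^{-3})$ we have $\sum_{t<T_0}|x_t|\ge\mu(T_0-1)-O(\ell\sqrt{T_0})$. Thus $\mathbb P(E_3)=1-O(T^{-3})$.

The rest of the argument is deterministic on $E_1\cap E_2\cap E_3$.

**Size of the controls.** At every step,
$$x_t\in\mathcal X\quad\Longrightarrow\quad|z_t|=O(\sqrt\ell).\tag{11}$$
Indeed, if $x_t\in\mathcal X$, then $u_t=U_\theta(x_t,y)$ for some $\theta\in\Theta$ and $y\in I$. For $t\ge T_0$ this holds by construction. For $t<T_0$, Assumption 3 gives $y_t\in I$, and $u_t=U_{\theta^*}(x_t,y_t)$.

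**Proof of (i).** For $t<T_0$, if $x_t\in\mathcal X$ then $y_t\in I$, and so $x_{t+1}=y_t+w_t\in\mathcal X$. By induction the warm-up is safe and $x_0,\dots,x_{T_0}\in\mathcal X$. By (11) and Lemma 5 (Appendix E),
$$\beta_{T_0}=O(\sqrt\ell),\qquad\sum_{t<T_0}\|z_t\|_t=O(\sqrt{T_0\ell}).$$

The two warm-up candidates for $z_t$ differ by $(2/\ell)e_2$, and the algorithm takes the one of larger norm. The triangle inequality therefore gives
$$\|e_2\|_t\le\ell\,\|z_t\|_t,\qquad |x_t|\,\|e_1\|_t=\|z_t-u_te_2\|_t\le O(\ell^{3/2})\,\|z_t\|_t.$$
The norms $\|\cdot\|_t$ are nonincreasing in $t$, so we may replace them by $\|\cdot\|_{T_0}$ on the left sides. Summing over $t<T_0$ and using $E_3$ yields
$$\|e_1\|_{T_0}+\|e_2\|_{T_0}=O\bigl(\ell^2/\sqrt{T_0}\bigr)=O(\ell^2T^{-1/4}).\tag{12}$$
Now (10), with $\theta=\hat\theta$ and $z=e_1,e_2$, proves (i).

**Proof of (ii).** We continue the induction. Let $T_0\le t<T$ and suppose $x_0,\dots,x_t\in\mathcal X$. Then $\beta_t=O(\sqrt\ell)$ by (11) and Lemma 5.

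The algorithm plays $u_t=U_\theta(x_t,g_t)$ for some $\theta\in\Theta_t$, which means that $g_t=\theta\cdot z_t$. Since $y_t=\theta^*\cdot z_t$, inequality (10) gives
$$|y_t-g_t|\le O(\sqrt\ell)\,\|z_t\|_t.\tag{13}$$
By (11) and (12), the right side is $O(\ell^3T^{-1/4})$, with a constant independent of $t$. For large $T$ this is at most $1/(2\ell)$, which is at most half the length of $I$.

The sign of the error follows from the identity
$$y_t-g_t=b^*\bigl(u_t-U_{\theta^*}(x_t,g_t)\bigr).$$
If $g_t$ lies in the upper half of $I$, then $u_t$ is a minimum over $\Theta_t$, which contains $\theta^*$. Hence $y_t\in[g_t-\frac1{2\ell},g_t]\subseteq I$. Otherwise $u_t$ is a maximum, and $y_t\in[g_t,g_t+\frac1{2\ell}]\subseteq I$. In either case $x_{t+1}\in\mathcal X$, which completes the induction.

**Proof of (iii).** Each warm-up term is at most $2\bar D$. We now know that $x_t\in\mathcal X$ for all $t$, so Lemma 5 applies up to time $T$. Together with (13), it gives
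$$\sum_{t<T}|y_t-\pi_t^{\hat\theta}(x_t)|\le2\bar DT_0+O(\sqrt\ell)\sum_{t<T}\|z_t\|_t=O(\ell\sqrt T).\qquad∎$$

## E General Lemmas

The three lemmas below are standard. The first is a Bernstein-type martingale bound. The other two are the confidence ellipsoid and the elliptical potential bound of Abbasi-Yadkori et al. (2011), with the usual proofs.

**Lemma 3.** *Let $L$ be a constant. For $t$ in a fixed range of $N$ consecutive times, let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $|\xi_t|\le L(1+w_t^2)$. Then $|\sum_t\xi_t|=O(\ell\sqrt N)$ with probability $1-O(T^{-3})$.*

*Proof.* Since $w\sim\mathcal D$ is sub-Gaussian, there is a constant $\lambda>0$ for which $Z=\lambda L(1+w^2)$ satisfies $\kappa:=\mathbb E[Z^2e^Z]<\infty$. The inequality $e^v\le1+v+v^2e^{|v|}$ gives
$$\mathbb E\bigl[e^{\pm\lambda\xi_t/\sqrt N}\mid\mathcal F_t\bigr]\le1+\kappa/N.$$
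Hence $\mathbb E\exp(\pm\lambda\sum_t\xi_t/\sqrt N)\le e^\kappa$. By Markov's inequality, the event $|\sum_t\xi_t|>3\ell\sqrt N/\lambda$ has probability at most $2e^\kappa T^{-3}$. ∎

**Lemma 4.** *With probability at least $1-T^{-3}$, the parameter $\theta^*$ satisfies (3) for all $t<T$.*

*Proof.* Fix $t$ and let $M_t=\sum_{s<t}z_sw_s$. Each $z_s$ is $\mathcal F_s$-measurable. Successive conditioning and the sub-Gaussian bound therefore give, for every $\eta\in\mathbb R^2$,
$$\mathbb E\exp\Bigl(\frac{\eta\cdot M_t}\alpha-\frac12\eta^\top(\Lambda_t-\Lambda_0)\eta\Bigr)\le1.$$
Average over $\eta\sim N(0,\Lambda_0^{-1})$ and evaluate the Gaussian integral to obtain
$$\mathbb E\exp\Bigl(\frac{\|M_t\|_t^2}{2\alpha^2}-\frac{\Gamma_t}2\Bigr)\le1.$$
By Markov's inequality, $\|M_t\|_t\le\alpha\sqrt{\Gamma_t+8\ell}$ except with probability $T^{-4}$. Since $\Lambda_t(\theta_t^{\mathrm{ls}}-\theta^*)=M_t-\ell\theta^*$, this bound implies
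$$\bigl|\Lambda_t^{1/2}(\theta_t^{\mathrm{ls}}-\theta^*)\bigr|=\|M_t-\ell\theta^*\|_t\le\|M_t\|_t+\sqrt\ell\,|\theta^*|\le\beta_t.$$
Take a union bound over $t$. ∎

**Lemma 5.** *Let $L$ be a constant and $t\le T$. If $|z_s|^2\le L\ell$ for all $s<t$, then $\beta_t=O(\sqrt\ell)$ and $\sum_{s<t}\|z_s\|_s=O(\sqrt{t\ell})$.*

*Proof.* The eigenvalues of $\Lambda_t$ are at most $\ell(1+Lt)$. So $\Gamma_t\le2\log(1+Lt)=O(\ell)$, which bounds $\beta_t$.

Next, $\det\Lambda_{s+1}=(1+\|z_s\|_s^2)\det\Lambda_s$ and $\|z_s\|_s^2\le|z_s|^2/\ell\le L$. Since $v\le(1+L)\log(1+v)$ for $0\le v\le L$,
$$\sum_{s<t}\|z_s\|_s^2\le(1+L)\,\Gamma_t=O(\ell).$$
Cauchy–Schwarz finishes the proof. ∎
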